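# A SHARP DEPTH LIMIT FOR TRAINING MULTI-LAYER HARD-THRESHOLDED NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast training algorithms for over-parametrized networks use a high threshold so that only $m^{1-\gamma}$ of the $m$ neurons in a layer fire. The threshold can be soft, $\max\{x-b,0\}$, or hard, $x\mathbf 1[x>b]$. We determine how many hard-thresholded layers can be trained together: the transition is at depth $\log_2(\log m/\log\log m)$, up to an additive constant. Below it, one step of gradient descent or of the Gram-Gauss-Newton method fits the labels. Above it, training only re-samples the network. The predictions on all data points and at all iterations are, up to error $m^{-\Omega(1)}$, independent standard Gaussians, even though the weights stay in the lazy regime. An over-parametrization guarantee at depth $L$ therefore needs width $2^{\Theta(L2^L)}$. The soft threshold has no such transition.

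## 1 INTRODUCTION

The convergence theory of deep networks rests on a stability principle. A wide network fits its labels after a tiny change of weights, and a tiny change of weights leaves the hidden features almost unchanged. The width needed is polynomial in the depth $L$ for ReLU (Allen-Zhu et al., 2019), and at most exponential for smooth activations (Du et al., 2019).

To make each iteration subquadratic in the width, Song, Zhang & Zhang (2021) sparsify every layer with a threshold $b=\Theta(\sqrt{\log m})$. Their original version trains all layers and uses two activations under one name: the soft threshold in its Section 2.2 and the hard threshold in its Definition F.2. Their revised version keeps the hard threshold in the hidden layers, but trains only the last layer. This suggests a question: *how many hard-thresholded layers can be trained at once?*

On a given pre-activation, the two activations fire the same neurons and have the same derivative almost everywhere. In our setting both have Gram matrices of condition number $1+o(1)$. Nevertheless, we show that the jump reduces the trainable depth exponentially.

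**Our Contributions.**

- We locate the critical depth up to an additive constant.
- Above it, we identify the joint law of the whole prediction sequence, for adaptive step sizes and far more than polylogarithmically many iterations.
- We analyze training without assuming that the activation is continuous or that the features are stable. Our error bounds do not compound over iterations.

### 1.1 Our Result

Let $n$ be the number of data points, $T$ the number of iterations and $f_t\in\mathbb R^n$ the prediction at time $t$. The data are unit vectors at constant distance from each other. Throughout, $(nT\log m)^L=m^{o(1)}$. For example, $n,T\le e^{\sqrt{\log m}}$ and $L\le(\log m)^{0.49}$ are allowed. Define
$$L^*:=\log_2\frac{\log m}{\log\log m}.$$

**Theorem 1.1** (Above the critical depth, informal version of Theorem F.2). *Use the hard threshold and let $L\ge L^*+3$. Train all layers by gradient descent or Gram-Gauss-Newton, with any step sizes between $m^{-o(1)}$ and $m^{o(1)}$. There are independent standard Gaussians $\Gamma_{i,t}$ such that, with probability $1-o(1)$,*
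$$|f_{t,i}-\Gamma_{i,t}|\le m^{-\Omega(1)}\qquad\text{for all } i\in[n],\ 0\le t\le T .$$

Thus the predictions do not converge, do not diverge and do not depend on the labels. Meanwhile each weight matrix moves by only an $m^{-1/2+o(1)}$ fraction of its spectral norm. The next theorem shows that the depth is sharp.

**Theorem 1.2** (Below the critical depth, informal version of Theorem F.3(a)). *Use the hard threshold, and let $n\le\operatorname{poly}\log m$ and $L\le L^*-C$ for a large constant $C$. With probability $1-o(1)$, one step of either method, with an explicit step size, gives $\|f_1-y\|\le m^{-\Omega(2^{-L})}=o(1)$.*

In terms of the width, the transition is at $\log m=\Theta(L2^L)$. Any guarantee of the form "training succeeds for all $m\ge m_0$" therefore has $m_0$ doubly exponential in $L$. This rules out, for the hard threshold, an all-layer guarantee at polynomial width such as Theorem F.19 of the original version. The revised last-layer theorem is unaffected.

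The last theorem shows that the cause is the jump and not the sparsity.

**Theorem 1.3** (Soft threshold, informal version of Theorem F.3(b)). *With the soft threshold, one step gives $\|f_1-y\|\le m^{-\Omega(1)}$ with probability $1-o(1)$ at every depth in our range. For polylogarithmic $n$, this is every $L=o(\log m/\log\log m)$.*

### 1.2 Related Work

**Signal Propagation.** Depth limits are often predicted from the correlation map of an untrained network (Schoenholz et al., 2017). This has been done for quantized activations (Blumenfeld et al., 2019) and for sparsifying ones (Price et al., 2024). At infinite width, the chaotic phase has a well-conditioned tangent kernel and remains trainable (Xiao et al., 2020). Our obstruction concerns the trajectory at finite width.

**Discontinuous Activations.** The square-root amplification of small perturbations by a jump is known. Jonasson et al. (2023) compute it for untrained sign networks and prove sensitivity to input noise. In our problem the perturbation is produced by training, so it depends on every weight matrix and on all earlier iterations. Eilers et al. (2024) study tangent kernels that contain the delta function of a jump, and our constant $\kappa$ is of this kind. Their training theorem assumes Lipschitz activations and fixed depth. To our knowledge, no earlier work proves a depth threshold for the training trajectory of a discontinuous network.

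**Gaussian Conditioning.** We expose the weights one product at a time, following Bolthausen (2014) and Bayati & Montanari (2011); see also Yang & Hu (2021) and Lu (2021). Completing the exposed vectors to independent Gaussians follows Li & Wei (2022).

**Roadmap.** Section 2 gives the setup, Section 3 outlines the proofs, and Section 4 discusses limitations. Complete proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\varphi,\Phi$ for the standard Gaussian density and distribution function. The expression $X=Y\pm Z$ means $|X-Y|\le Z$. Set
$$q:=n(T+1),\qquad \Lambda:=q\log m .$$
We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$. All statements are for large $m$. Every $o(1)$ is deterministic and uniform over layers, iterations and data points.

### 2.2 Problem Setup

Fix constants $\gamma,\delta\in(0,1)$. The data $x_i\in\mathbb R^{m_0}$ satisfy $\|x_i\|=1$ and $\langle x_i,x_j\rangle\le1-\delta$ for $i\ne j$. The labels satisfy $|y_i|\le1$. The parameters $n$, $L\ge2$ and $T\ge1$ may depend on $m$, subject to $\Lambda^L=m^{o(1)}$. Put
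$$b:=\sqrt{2\gamma\log m},\qquad p:=1-\Phi(b),\qquad k:=mp=m^{1-\gamma-o(1)} .$$

**Architecture.** Let $\sigma_\tau(x)$ be $x\mathbf 1[x>\tau]$ (hard) or $\max\{x-\tau,0\}$ (soft). The norm-preserving scaling is
$$\phi_\tau:=\chi k^{-1/2}\sigma_\tau,\qquad \chi^2:=p/\mathbb E[\sigma_b(X)^2],\quad X\sim\mathcal N(0,1).$$
The network computes
$$h_0=x,\qquad g_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\phi_{\tau_\ell}(g_\ell),\qquad f=a^\top h_L .$$
The first threshold is $\tau_1=b$. For $\ell\ge2$ we allow any of three rules:

- the constant $b$;
- $b\|h_{\ell-1}\|$, either recomputed or frozen at initialization;
- the $\lceil k\rceil$-th largest entry of $g_\ell$.

**Initialization.** The entries of $W_\ell(0)$ are independent $\mathcal N(0,1)$. The vector $a$ is uniform in $\{\pm1\}^m$ and is not trained. Up to rescaling the weights and the output, this is the model of Song, Zhang & Zhang.

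**Gradient.** Let $S_\ell:=\{r:(g_\ell)_r>\tau_\ell\}$, and let $D_\ell$ be its diagonal indicator matrix. Define
$$z_L=a,\qquad u_\ell=k^{-1/2}D_\ell z_\ell,\qquad z_{\ell-1}=W_\ell^\top u_\ell .$$
With thresholds treated as constants, $\partial f/\partial W_\ell=\chi^{L-\ell+1}u_\ell h_{\ell-1}^\top$.

An index $\nu=(i,t)$ denotes evaluation on $x_i$ at time $t$. We order the $q$ indices by time and then by $i$. We write $\mu\prec\nu$ if $\mu$ has a strictly earlier time than $\nu$.

**Jacobian and Updates.** Let $J_{\ell,t}$ be the Jacobian of $f_t$ with respect to $W_\ell$. Gradient descent (GD) and Gram-Gauss-Newton (GGN) add to $W_\ell$, respectively,
$$\eta_tJ_{\ell,t}^\top(y-f_t)\qquad\text{and}\qquad \frac{\eta_t}{L}J_{\ell,t}^\top(J_{\ell,t}J_{\ell,t}^\top)^{-1}(y-f_t).$$
Both have the form
$$W_\ell(t+1)=W_\ell(t)+\sum_{\nu\text{ of time }t}\alpha_{\nu,\ell}\,u_{\nu,\ell}h_{\nu,\ell-1}^\top .$$
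We call such a rule *admissible* if two conditions hold. First, its coefficients are measurable functions of the data, of $a$, and of the vectors $g,z$ computed so far. Second, for a deterministic $A=m^{o(1)}$,
$$|\alpha_{\nu,\ell}|\le A,\qquad|\alpha_{\nu,1}|\ge1/A .\tag{1}$$

## 3 TECHNIQUE OVERVIEW

**Step 1: Reduce to independent neurons.** Each pre-activation is a linear combination of $q$ independent Gaussian vectors, plus a shift with entries $k^{-1/2+o(1)}$. We control the Gaussian vectors uniformly over polyhedra. After that the argument is deterministic, so adaptivity costs nothing.

**Step 2: The first layer keeps losing neurons.** A neuron near the threshold performs a random walk and is killed when it stops firing. Earlier steps deplete such neurons. By the reflection principle, however, each new step still kills $k^{1/2-o(1)}$ of them.

**Step 3: Each layer takes a square root.** A correlation $1-\epsilon$ becomes $1-\Omega(b\sqrt\epsilon)$. Starting from $\epsilon\approx k^{-1/2}$, about $L^*$ layers make the new features nearly orthogonal to all old ones.

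**Step 4: Read off the output.** Above the critical depth, the last layer sees a new direction at each iteration and returns a fresh Gaussian. Below it, we compute the response to one step and choose the step size that cancels the residual.

## 4 DISCUSSION AND FUTURE DIRECTIONS

Our positive theorems give vanishing error after one step. We do not prove convergence to zero loss at a fixed width. The negative theorem does not cover depths of order $\log m/\log\Lambda$ and beyond, or polynomially small steps. We also assume polynomial sparsity and constant data separation. At constant sparsity, different features share a common component, and it would be interesting to know whether the same critical depth governs the rest. Finally, Step 2 uses a fixed first threshold and no momentum. Can an optimizer escape the limit by deliberately clearing the neurons near the threshold?

## REFERENCES

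- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- Y. Blumenfeld, D. Gilboa, D. Soudry. A mean field theory of quantized deep networks. arXiv:1906.00771, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- L. Eilers, R.-M. Memmesheimer, S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. arXiv:2405.15539, 2024.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab., 2010.
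- J. Jonasson, J. Steif, O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.
- G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. Preprint, 2022.
- Y. M. Lu. Householder Dice. arXiv:2101.07464, 2021.
- I. Price et al. Deep neural network initialization with sparsity inducing activations. arXiv:2402.16184, 2024.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- Z. Song, L. Zhang, R. Zhang. Training multi-layer over-parametrized neural network in subquadratic time. Original version, 2021; ITCS 2024; revised version, arXiv:2112.07628.
- L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. arXiv:1912.13053, 2020.
- G. Yang, E. Hu. Feature learning in infinite-width neural networks. ICML, 2021.

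## APPENDIX

**Roadmap.** Section A collects probability tools. Section B represents the trajectory through independent Gaussians. Section C controls the forward and backward passes. Section D shows that features decorrelate. Section E analyzes the output, and Section F proves the theorems.

## A PRELIMINARIES AND PROBABILITY TOOLS

**Lemma A.1** (Bolthausen, 2014; Bayati & Montanari, 2011). *Suppose independent standard Gaussian matrices are accessed through adaptively chosen products $We$ and $W^\top o$. For one of them, let $P$ and $P'$ project onto the orthogonal complements of its past queries $o$ and $e$, respectively. Given the past, $PWP'$ has the law of $P\widetilde WP'$ for a fresh standard Gaussian matrix $\widetilde W$.*

**Lemma A.2** (Vapnik–Chervonenkis; see Theorem 5.1 of Boucheron et al., 2005). *Suppose a class of sets cuts at most $e^\Delta$ subsets out of any $2m$ points, where $\Delta\ge\log m$. Draw $m$ independent points from a common law. With probability $1-1/m$, every set $K$ in the class contains $m\Pr[K]\pm O(\sqrt{m\Pr[K]\Delta}+\Delta)$ of them.*

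**Lemma A.3** (Goldstein, 2010). *A sum of independent centered variables $X_r$ of total variance $1$ is within Wasserstein-1 distance $\sum_r\mathbb E|X_r|^3$ of $\mathcal N(0,1)$.*

Let $X,X'$ be standard Gaussians with correlation $\rho$. Define
$$\psi(\rho):=\chi^2p^{-1}\,\mathbb E[\sigma_b(X)\sigma_b(X')],\qquad \beta:=\min\{\gamma\delta^2,1-\gamma\}/20 .$$
Let $\kappa:=1+b\varphi(b)/(2p)$ in the hard case and $\kappa:=1$ in the soft case.

Mills' ratio gives $b\le\varphi(b)/p\le b+1/b$. Hence $\varphi(x)=\Theta(bp)$ for $|x-b|\le1/b$. In the hard case, $\chi^{-2}=1+b\varphi(b)/p\le2b^2$. In the soft case, $\chi=\Theta(b)$. In both cases, $\chi\kappa=\Theta(b)$.

**Lemma A.4.** *(a) If $\rho\le1-\delta$ and $|x-b|\le1$, then*
$$\Pr[X'>b-1\mid X=x]\le m^{-\beta},\qquad\Pr[X,X'>b-1]\le pm^{-\beta},\qquad\psi(\rho)\le m^{-2\beta}.$$
*(b) Let $\rho\ge0$. In the hard case, for an absolute constant $c_0>0$,*
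$$c_0\min\{1,b\sqrt{1-\rho}\}\le1-\psi(\rho)\lesssim\sqrt{1-\rho}+1/m .$$
*In the soft case, $1-\psi(\rho)\lesssim1-\rho+1/m$.*

*Proof.* (a) The first probability is at most $1-\Phi(\delta b-2)=m^{-\gamma\delta^2+o(1)}$. The second is at most
$$\Pr[X+X'>2b-2]\le e^{-(b-1)^2/(2-\delta)}\le pm^{-\gamma\delta/2+o(1)}.$$
Truncating $X,X'$ at $\log m$ then gives the bound on $\psi$.

(b) We have $1-\psi(\rho)=\frac{\chi^2}{2p}\mathbb E(\sigma_b(X)-\sigma_b(X'))^2$. In the hard case this is at least $\Pr[X>b\ge X']/(2p)$. Write $X'=\rho X+\sqrt{1-\rho^2}X''$. The event $X>b\ge X'$ occurs whenever $b<X\le b+\sqrt{1-\rho}$ and $X''\le-1$. This gives the lower bound.

For the upper bounds, let $d:=2\sqrt{1-\rho}\log m$. Outside an event of probability $m^{-10}$, we have $|X-X'|\le d$. Then $|\sigma_b(X)-\sigma_b(X')|$ is at most $d\,\mathbf 1[\max\{X,X'\}>b]$, plus $b\,\mathbf 1[b<\max\{X,X'\}\le b+d]$ in the hard case. These two events have probabilities $O(p)$ and $O(bpd)$. $\square$

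Decreasing $\delta$ if necessary, we assume $\delta\le c_1:=c_0/2$.

## B GAUSSIAN REPRESENTATION OF THE TRAJECTORY

Sections B–E concern an arbitrary admissible rule.

Apply Gram–Schmidt to the vectors $h_{\nu,\ell-1}$, in order, to get a matrix $E_\ell$ with $q$ orthonormal columns $e_\nu$. Apply it to the vectors $u_{\nu,\ell}$ to get $U_\ell$ with columns $o_\nu$. If a vector depends on its predecessors, choose a new orthogonal unit vector by a fixed rule. We pad the data with zeros so that $m_0\ge q$.

**Lemma B.1.** *On an enlarged probability space, there are $m\times q$ matrices $\Xi_1,\dots,\Xi_L,Z_1,\dots,Z_{L-1}$ and $q\times q$ matrices $N_\ell$ with the following properties. The entries of all $\Xi_\ell$ and $Z_\ell$ are independent $\mathcal N(0,1)$ and are independent of $a$. Each entry of $N_\ell$ is $\mathcal N(0,1)$. We have $W_1(0)E_1=\Xi_1$ and, for $\ell\ge2$,*
$$W_\ell(0)E_\ell=\Xi_\ell+U_\ell(Z_{\ell-1}^\top E_\ell-N_\ell),\qquad W_\ell(0)^\top U_\ell=Z_{\ell-1}+E_\ell(\Xi_\ell^\top U_\ell-N_\ell^\top).$$
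*The $(\mu,\nu)$ entry of $Z_{\ell-1}^\top E_\ell-N_\ell$ vanishes unless $\mu\prec\nu$.*

*Proof.* Reveal $a$ and $W_1(0)$ first. In each iteration, run all forward passes before all backward passes. For $W=W_\ell(0)$ with $\ell\ge2$, this reveals the products $We_\nu$ and $W^\top o_\mu$ one at a time.

Obtain $\xi_\nu$ from $We_\nu$ by replacing its components along the earlier queries $o_\mu$ with fresh standard Gaussians. Obtain $\zeta_\mu$ from $W^\top o_\mu$ in the same way, using the earlier queries $e_\nu$. By Lemma A.1, each such vector is $\mathcal N(0,I_m)$ given the past. They are therefore independent, also across layers. They form the columns of $\Xi_\ell$ and $Z_{\ell-1}$.

Let $(N_\ell)_{\mu\nu}$ be $\langle o_\mu,\xi_\nu\rangle$ if $\mu\prec\nu$, and $\langle\zeta_\mu,e_\nu\rangle$ otherwise. In both cases the unit vector is determined before the Gaussian, so the entry is $\mathcal N(0,1)$.

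By construction, $We_\nu-\xi_\nu$ lies in the span of $\{o_\mu:\mu\prec\nu\}$. For such $\mu$, the vector $W^\top o_\mu-\zeta_\mu$ is orthogonal to $e_\nu$. Hence the coefficient of $o_\mu$ is $\langle\zeta_\mu,e_\nu\rangle-\langle o_\mu,\xi_\nu\rangle$. This proves the first identity and the last assertion. The second identity is symmetric. $\square$

Let $\iota_\nu$ denote the standard basis of $\mathbb R^q$. Define $\theta_{\nu,\ell}:=E_\ell^\top h_{\nu,\ell-1}$ and $\omega_{\nu,\ell}:=U_{\ell+1}^\top u_{\nu,\ell+1}$. For the last layer, set $Z_L:=[a,0,\dots,0]$ and $\omega_{\nu,L}:=\iota_1$. Then
$$g_{\nu,\ell}=\Xi_\ell\theta_{\nu,\ell}+v_{\nu,\ell},\qquad z_{\nu,\ell}=Z_\ell\omega_{\nu,\ell}+w_{\nu,\ell},$$
where $w_{\nu,L}=0$ and
$$v_{\nu,\ell}=U_\ell(Z_{\ell-1}^\top h_{\nu,\ell-1}-N_\ell\theta_{\nu,\ell})+\sum_{\mu\prec\nu}\alpha_{\mu,\ell}\langle h_{\mu,\ell-1},h_{\nu,\ell-1}\rangle u_{\mu,\ell},\tag{2}$$
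$$w_{\nu,\ell-1}=E_\ell(\Xi_\ell^\top u_{\nu,\ell}-N_\ell^\top\omega_{\nu,\ell-1})+\sum_{\mu\prec\nu}\alpha_{\mu,\ell}\langle u_{\mu,\ell},u_{\nu,\ell}\rangle h_{\mu,\ell-1}.\tag{3}$$
The first term of (2) is absent for $\ell=1$ and vanishes at time $0$. In all cases, $v_{\nu,\ell}$ lies in the span of $\{o_\mu:\mu\prec\nu\}$.

Fix a layer. The rows $Y_r\in\mathbb R^{2q}$ of $[\Xi_\ell,Z_\ell]$ are independent copies of a random vector $Y$. A *cell* is an intersection of at most $q+4$ open or closed halfspaces. For an affine function $\lambda$, let $\|\lambda\|$ be the norm of its coefficient vector, including the constant term.

**Lemma B.2** (Good event). *There are independent standard Gaussians $\Gamma_\nu$ such that, with probability $1-o(1)$, the following hold.*

*(E1) All entries of $\Xi_\ell,Z_\ell,N_\ell$ are at most $\log m$ in absolute value.*

*(E2) For every layer, every cell $K$ and all affine $\lambda,\lambda'$,*
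$$\Big|\sum_r(\mathbf 1_K\lambda\lambda')(Y_r)-m\,\mathbb E(\mathbf 1_K\lambda\lambda')(Y)\Big|\lesssim\|\lambda\|\|\lambda'\|\big(1+\sqrt{m\Pr[Y\in K]}\big).$$

*(E3) For all $\nu=(i,t)$, we have $a^\top\phi_b(\Xi_L\iota_\nu)=\Gamma_\nu\pm m^{-\beta/2}$ and $\Lambda^{-2}\le|\Gamma_\nu-y_i|\le\Lambda$.*

*Proof.* (E1) is a union bound.

For (E2), note that intersections of $q+6$ halfspaces cut at most $(2m+1)^{(2q+1)(q+6)}$ subsets out of $2m$ points. So Lemma A.2 applies with $\Delta\lesssim1$. By bilinearity, we may take each of $\lambda,\lambda'$ to be a coordinate or the constant $1$. Clipping coordinates at $\pm\log m$ leaves the sum unchanged by (E1), and changes its mean by at most $1$. A clipped coordinate $x$ equals $\int_0^{\log m}(\mathbf 1[x>s]-\mathbf 1[x<-s])\,ds$. Integrating the bound of Lemma A.2 gives (E2).

For (E3), condition on $a$. The variables $a^\top\phi_b(\Xi_L\iota_\nu)$ are then independent. Each has mean at most $|\sum_ra_r|\sqrt{p/m}$ in absolute value and variance in $[1-p,1]$. The third moments of its summands add up to at most $k^{-1/2+o(1)}$. By Lemma A.3, we can couple these variables, independently given $a$, to standard Gaussians. Averaged over $a$, the expected error is $O(\sqrt p)+k^{-1/2+o(1)}\le m^{-\beta}$. Markov's inequality and a union bound give the first claim. The second fails with probability at most $q\Lambda^{-2}+o(1)$. $\square$

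From now on we work on this event. Probabilities and expectations refer to an independent row $Y$, with all parameters held fixed. Since (E2) is uniform, those parameters may depend on the trajectory.

## C BOUNDS ON FORWARD AND BACKWARD COMPUTATION

We drop the layer subscript when it is clear. Let $\rho_{\mu\nu,\ell}$ be the cosine of the angle between $h_{\mu,\ell}$ and $h_{\nu,\ell}$. It is nonnegative for $\ell\ge1$. Define the idealized quantities
$$\bar g_\nu:=\Xi\theta_\nu/\|\theta_\nu\|,\qquad\bar S_\nu:=\{r:\bar g_{\nu,r}>b\},\qquad\bar h_\nu:=\phi_b(\bar g_\nu).$$
Let $B:=A\Lambda^{C_2L}=m^{o(1)}$, where the absolute constant $C_2$ is fixed in Lemma C.3.

**Definition C.1** (Induction hypothesis). *$\mathsf H(t)$ states that, for all $\ell$ and all $\mu,\nu$ of time at most $t$,*
$$\|w_{\nu,\ell}\|\le B,\qquad\langle u_{\mu,\ell},u_{\nu,\ell}\rangle=\mathbf 1[\mu=\nu]\pm2m^{-\beta}.$$

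The statement $\mathsf H(-1)$ is empty. Under $\mathsf H(t-1)$, let $R_\ell$ be the set of neurons $r$ with $|(w_{\mu,\ell})_r|>m^{-\beta}$ for some $\mu$ of time less than $t$. Then
$$|R_\ell|\le qB^2m^{2\beta}\le\sqrt k\,m^{-\beta}.\tag{4}$$
Discarding these neurons is what keeps the errors from compounding over time.

**Lemma C.2** (Forward). *Assume $\mathsf H(t-1)$. Let $B_\ell:=A\Lambda^{C_1\ell}$, for a large absolute constant $C_1$ that does not depend on $C_2$. In every layer $\ell$, for all $\mu,\nu$ of time at most $t$,*
$$|S_\nu\triangle\bar S_\nu|\le B_\ell\sqrt k,\qquad\|Z^\top h_\nu\|\le B_\ell,\qquad\langle h_\mu,h_\nu\rangle=\psi(\rho_{\mu\nu,\ell-1})\pm B_\ell/\sqrt k .$$
*Moreover, $v_\nu=\sum_{\mu\prec\nu}c_\mu u_\mu$ with $\|c\|\le m^{o(1)}$. Each of $|\tau_\nu-b|$, $\|v_\nu\|_\infty$ and $\|\Xi\theta_\nu-\bar g_\nu\|_\infty$ is at most $k^{-1/2+o(1)}$.*

*Proof.* We use induction on $\ell$. Since $\psi(1)=1$ and the data are unit vectors, $\|\theta_\nu\|=1\pm B_{\ell-1}/\sqrt k$. By (2) and (E1), $\|v_\nu\|\lesssim B_{\ell-1}$. The earlier vectors $u_\mu$ are nearly orthonormal, so $v_\nu=\sum c_\mu u_\mu$ with $\|c\|\le2\|v_\nu\|$.

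We have $|u_{\mu,r}|\le k^{-1/2}(2\Lambda+|w_{\mu,r}|)$. Hence $|v_{\nu,r}|\le k^{-1/2+o(1)}$ for every $r$. For $r\notin R$, we get the sharper bound $|g_{\nu,r}-\bar g_{\nu,r}|\lesssim B_{\ell-1}/\sqrt k$, which does not involve $B$.

Next, $|\tau_\nu-b|\lesssim B_{\ell-1}/\sqrt k$. This is immediate for the first two threshold rules. For the third, let $0\le s\le1/b$. By (E2), the number of entries of $\bar g_\nu$ above $b+s$ is $k-\Theta(bks)$, and the number above $b-s$ is $k+\Theta(bks)$, up to an error $\lesssim\sqrt k$. The claim follows from (4).

Thus there is $\epsilon\lesssim B_{\ell-1}/\sqrt k$ with $|g_{\nu,r}-\bar g_{\nu,r}|+|\tau_\nu-b|\le\epsilon$ outside $R$. It follows that
$$S_\nu\triangle\bar S_\nu\subseteq R\cup\{r:|\bar g_{\nu,r}-b|\le\epsilon\}.$$
By (E2), the right side has size $\lesssim B_{\ell-1}\sqrt k$, and $|\bar S_\nu|\lesssim k$. All entries of $h_\nu$ and $\bar h_\nu$ are $\lesssim k^{-1/2}$. On $(S_\nu\cap\bar S_\nu)\setminus R$ they differ by $\lesssim\epsilon k^{-1/2}$. Therefore $\|h_\nu-\bar h_\nu\|_1\lesssim B_{\ell-1}$.

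Finally, (E2) gives $\|Z^\top\bar h_\nu\|\lesssim1$ and $|\langle\bar h_\mu,\bar h_\nu\rangle-\psi(\rho_{\mu\nu,\ell-1})|\lesssim k^{-1/2}$. The $\ell_1$ bound transfers these estimates to $h$, with errors $\lesssim B_{\ell-1}$ and $\lesssim B_{\ell-1}/\sqrt k$. $\square$

In particular,
$$\rho_{\mu\nu,\ell}=\psi(\rho_{\mu\nu,\ell-1})\pm k^{-1/2+o(1)}.\tag{5}$$
By Lemma A.4(a),
$$\rho_{\mu\nu,\ell}\le1-\delta\quad\Longrightarrow\quad\rho_{\mu\nu,\ell'}\le m^{-\beta}\ \text{ for all }\ell'>\ell.\tag{6}$$
If $\mu$ and $\nu$ involve different data points, (6) applies with $\ell=0$.

**Lemma C.3** (Backward). *Assume $\mathsf H(t-1)$, and that $\rho_{\mu\nu,L-1}\le1-\delta$ for all distinct $\mu,\nu$ of time at most $t$. Then $\mathsf H(t)$ holds.*

*Proof.* We use downward induction on $\ell$. Put $M_\ell:=B_L+\max_\nu\|w_{\nu,\ell}\|$, with the maximum over times at most $t$. Then $M_L=B_L$.

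Let $\bar u_\nu$ be the restriction of $k^{-1/2}Z\omega_\nu$ to $\bar S_\nu$. Since $\|\omega_\nu\|\le2$, Lemma C.2 gives
$$\|u_\nu-\bar u_\nu\|_1\le k^{-1/2}\big(\sqrt{|S_\nu|}\,\|w_\nu\|+2\Lambda|S_\nu\triangle\bar S_\nu|\big)\lesssim M_\ell .$$
The entries of $u_\nu$ and $\bar u_\nu$ are $\lesssim M_\ell/\sqrt k$. So (E2) yields $\|\Xi^\top u_\nu\|\lesssim M_\ell$ and
$$\langle u_\mu,u_\nu\rangle=\langle\omega_\mu,\omega_\nu\rangle\frac{\Pr[X,X'>b]}{p}\pm k^{-1/2+o(1)},$$
where $X,X'$ have correlation $\rho_{\mu\nu,\ell-1}$.

The fraction is at most $1$, with equality for $\mu=\nu$. For $\ell=L$ and $\mu\ne\nu$, it is at most $m^{-\beta}$. For $\ell<L$, we have $\langle\omega_\mu,\omega_\nu\rangle=\langle u_{\mu,\ell+1},u_{\nu,\ell+1}\rangle$. The errors therefore add up to at most $Lk^{-1/2+o(1)}\le m^{-\beta}$.

By (3), $M_{\ell-1}\le\Lambda^CM_\ell$ for an absolute constant $C$. Taking $C_2=C_1+C$ closes the induction. $\square$

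We will also use an elementary fact. If at most $q$ vectors have a Gram matrix within $m^{-\beta+o(1)}$ of the identity, then each projects onto the span of its predecessors with norm at most $m^{-\beta+o(1)}$. Hence
$$\text{the Gram–Schmidt coordinates of the $\nu$-th vector are within $m^{-\beta+o(1)}$ of }\iota_\nu.\tag{7}$$

## D DECORRELATION OF FEATURES

In this section the threshold is hard, $\mathsf H(t-1)$ holds, and $\mu=(i,t')$, $\nu=(i,t)$ with $t'<t$.

**Lemma D.1** (First layer). *We have $1-\rho_{\mu\nu,1}\ge k^{-1/2-o(1)}$.*

*Proof.* Let $\alpha_s:=\alpha_{(i,s),1}$ and $\zeta_s:=Z_1\iota_{(i,s)}$. Write $\bar g_j:=W_1(0)x_j$. For a neuron $r$, define the walk
$$P_s:=\sqrt k\,(\bar g_{i,r}-b)+\sum_{s'<s}\alpha_{s'}\zeta_{s',r}.$$
Each $P_s$ is an affine function of $Y_r$. Consider the cell
$$K:=\{P_0\le A\Lambda^2,\quad P_s>1/A\text{ for all }s<t,\quad P_t<-1/A\}.$$

*The cell is large.* The starting point $P_0$ is independent of the increments, and its density on $[0,A\Lambda^2]$ is at least $p/\sqrt k$. Change variables from $P_0$ to $P_{t-1}$, and restrict to $P_{t-1}\in[2/A,3/A]$.

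The reversed walk is a Brownian motion sampled at times at most $TA^2$. By the reflection principle, it stays above $1/A$ with probability at least
$$\Pr[|\mathcal N(0,TA^2)|<1/A]=m^{-o(1)}.$$
It ends above $A\Lambda^2$ with probability at most $m^{-10}$. The last increment is independent of it, and by (1) is below $-4/A$ with probability at least $\Phi(-4)$. Hence $m\Pr[K]\ge k^{1/2-o(1)}$. By (E2), $K$ contains at least $k^{1/2-o(1)}$ neurons.

*Most of its neurons follow the walk.* Discard $R_1$, and every neuron of $K$ with $\bar g_{j,r}>b-1$ for some $j\ne i$. By (4), Lemma A.4(a) and (E2), we discard at most $k^{1/2}m^{-\beta+o(1)}$ neurons.

By Lemma C.2, a remaining neuron does not fire on any other data point up to time $t$. Therefore
$$\sqrt k\,\big(g_{(i,s+1),r}-g_{(i,s),r}\big)=\alpha_s\mathbf 1[r\in S_{(i,s)}]\,z_{(i,s),r}.$$
By (7) and $r\notin R_1$, we have $z_{(i,s),r}=\zeta_{s,r}\pm m^{-\beta+o(1)}$. The accumulated error is at most $TAm^{-\beta+o(1)}<1/A$. By induction on $s$, the neuron fires on $x_i$ at all times $s<t$, and does not fire at time $t$.

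On each such neuron, $h_\nu$ vanishes and $h_\mu$ has squared entry at least $\chi^2b^2/k\ge1/(2k)$. Thus $\rho_{\mu\nu,1}^2\le1-k^{-1/2-o(1)}$. $\square$

**Lemma D.2** (Amplification). *For all $\ell\ge1$, we have $1-\rho_{\mu\nu,\ell}\ge k^{-1/2-o(1)}$. If $L\ge L^*+3$, then $\rho_{\mu\nu,L-1}\le m^{-\beta}$.*

*Proof.* Put $\epsilon_\ell:=1-\rho_{\mu\nu,\ell}$. Suppose $\epsilon_{\ell-1}$ satisfies the lower bound of Lemma D.1. Then the error in (5) is negligible compared with $\sqrt{\epsilon_{\ell-1}}$, and Lemma A.4(b) gives
$$\epsilon_\ell\ge c_1\min\{1,b\sqrt{\epsilon_{\ell-1}}\}.$$
So $\epsilon_\ell$ satisfies the same lower bound. This proves the first claim.

Let $\pi_\ell:=\log(c_1^2b^2/\epsilon_\ell)$. If $\epsilon_{\ell-1}<b^{-2}$, then $\pi_\ell\le\pi_{\ell-1}/2$. Hence, if $\epsilon_1,\dots,\epsilon_\ell<b^{-2}$,
$$(2-o(1))\log\log m\le\pi_\ell\le2^{1-\ell}\pi_1\le2^{-\ell}(1-\gamma+o(1))\log m .$$
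This forces $\ell<L^*-1$. So some $\ell_0<L^*$ has $\epsilon_{\ell_0}\ge b^{-2}$, and then $\epsilon_{\ell_0+1}\ge c_1\ge\delta$. Since $L-1>\ell_0+1$, (6) finishes the proof. $\square$

## E RESPONSE OF THE OUTPUT

In this section $\mathsf H(t-1)$ holds and all indices have time at most $t$. We first show that an update made for one feature barely affects a well-separated feature.

**Lemma E.1.** *Fix a layer $\ell$. Let $g',g''$ be within $k^{-1/2+o(1)}$ of $\bar g_\nu$ in the sup norm. Suppose they agree outside the union of those $S_\mu$ with $\rho_{\mu\nu,\ell-1}\le1-\delta$. Then*
$$\|\phi_{\tau_\nu}(g')-\phi_{\tau_\nu}(g'')\|_1\le m^{-\beta+o(1)}.$$

*Proof.* For some $\epsilon=k^{-1/2+o(1)}$,
$$|\sigma_{\tau_\nu}(g'_r)-\sigma_{\tau_\nu}(g''_r)|\le\epsilon\,\mathbf 1[\bar g_{\nu,r}>b-1]+2b\,\mathbf 1[|\bar g_{\nu,r}-b|\le\epsilon].$$
Also $S_\mu\subseteq\{r:\bar g_{\mu,r}>b-1\}$. By Lemma A.4(a) and (E2), the two indicators sum over $S_\mu$ to at most $km^{-\beta+o(1)}$ and $k^{1/2}m^{-\beta+o(1)}$. Sum over $\mu$ and multiply by $\chi k^{-1/2}$. $\square$

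**Lemma E.2** (One layer). *Let $\theta,\theta'$ have norms $1\pm k^{-1/2+o(1)}$ and cosine $\rho$. Let $\tau,\tau'=b\pm k^{-1/2+o(1)}$ and $|c|\le m^{o(1)}$. Let $\|\omega\|^2=1\pm2m^{-\beta}$, with $\omega=\iota_1$ in the last layer. Put $\tilde g=\Xi\theta$, $\tilde g'=\Xi\theta'$, $\tilde z=Z\omega$ and, with entrywise operations,*
$$Q:=\big\langle\tilde z,\ \phi_{\tau'}\big(\tilde g'+ck^{-1/2}\mathbf 1[\tilde g>\tau]\tilde z\big)-\phi_\tau(\tilde g)\big\rangle .$$
*Assume $d:=\|\theta-\theta'\|+m^{-\beta}\le1/2$. If the threshold is hard and $c\ne0$, assume also that either $(\theta,\tau)=(\theta',\tau')$ or $1-\rho\ge k^{-1/2-o(1)}$. Then*
$$|Q-\chi\kappa c|\lesssim(1+|c|)\sqrt d .$$

*Proof.* Put $\epsilon:=ck^{-1/2}$. We use the same letters for the entries of a generic row.

**Part 1: Fluctuation.** The summands of $Q$ vanish outside three cells. On $\{\tilde g>\tau,\ \tilde g'+\epsilon\tilde z>\tau'\}$, a summand is $\chi k^{-1/2}\tilde z$ times an affine function of norm $O(d)$. This cell has probability $O(p)$.

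The other two cells are $\{\tilde g>\tau,\ \tilde g'+\epsilon\tilde z\le\tau'\}$ and $\{\tilde g\le\tau,\ \tilde g'>\tau'\}$. There the affine function has norm $\lesssim1$. Up to an event of probability $m^{-10}$, these cells force $0<\tilde g-\tau\lesssim d$ and $0<\tilde g'-\tau'\lesssim d$, respectively. So they have probability $\lesssim pd$. By (E2), $Q$ differs from its mean by $\lesssim\sqrt d$.

**Part 2: Mean.** Let $F(x):=\mathbb E[\mathbf 1[\tilde g>\tau]\sigma_{\tau'}(\tilde g'+x)]$. Since $\tilde z$ is symmetric and independent of $(\tilde g,\tilde g')$, the mean of $Q$ is
$$\frac{m\chi}{\sqrt k}\,\mathbb E\Big[\frac{\tilde z}{2}\int_{-\epsilon\tilde z}^{\epsilon\tilde z}F'(x)\,dx\Big].$$
Let $\varphi_1$ be the density of $\tilde g'$. Then
$$F'(x)=\Pr[\tilde g>\tau,\ \tilde g'>\tau'-x]+\tau'\varphi_1(\tau'-x)\Pr[\tilde g>\tau\mid\tilde g'=\tau'-x],$$
where the second term is absent in the soft case.

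Since $F'=O(b)$, the event $|\tilde z|>\log m$ is negligible, and we may assume $|x|\le k^{-1/2+o(1)}$. As in Part 1, the first term equals $p$ up to relative error $\lesssim d$. Likewise $\tau'\varphi_1(\tau'-x)$ equals $b\varphi(b)$ up to relative error $\lesssim d$.

It remains to average the conditional probability over $x$ and $-x$. If $(\theta,\tau)=(\theta',\tau')$, it is $\mathbf 1[x<0]$, with average $1/2$. Otherwise it is $1-\Phi(\Delta+\Delta'x)$ for some $\Delta'$, where
$$|\Delta|=\frac{\big|\tau/\|\theta\|-\rho\tau'/\|\theta'\|\big|}{\sqrt{1-\rho^2}}\le b\sqrt{1-\rho}+k^{-1/4+o(1)}\lesssim d .$$
Its average is then $1/2\pm|\Delta|$. So the even part of $F'$ is $p\kappa$, and the mean of $Q$ is $\chi\kappa c$, both up to relative error $\lesssim d$. $\square$

**Corollary E.3.** *If $\rho_{\mu\nu,L-1}\le m^{-\beta}$ for all distinct $\mu,\nu$, then $f_\nu=\Gamma_\nu\pm m^{-\beta/3}$ for all $\nu$.*

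*Proof.* In the last layer, $v_\nu$ is supported on $\bigcup_{\mu\prec\nu}S_\mu$. So Lemma E.1 gives $f_\nu=a^\top\phi_{\tau_\nu}(\Xi\theta_\nu)\pm m^{-\beta+o(1)}$. By (7), $\|\theta_\nu-\iota_\nu\|\le m^{-\beta+o(1)}$. Lemma E.2 with $c=0$ replaces $(\theta_\nu,\tau_\nu)$ by $(\iota_\nu,b)$ at cost $m^{-\beta/2+o(1)}$. Now apply (E3). $\square$

## F PUTTING IT ALL TOGETHER

Consider GD or GGN with step sizes in $[1/A_0,A_0]$, where $A_0=m^{o(1)}$. The step sizes may be chosen adaptively, as in Section 2.2. Set $A:=A_0L\Lambda^{L+3}$. Replace by $1$ any coefficient that is undefined or violates (1). The modified rule is admissible, and the next lemma shows when it agrees with the original one.

**Lemma F.1.** *Suppose $\mathsf H(t)$ holds and $f_\nu=\Gamma_\nu\pm m^{-\beta/3}$ for all $\nu=(i,t)$. Then no coefficient is replaced at time $t$. With $j:=L-\ell+1$,*
$$\alpha_{\nu,\ell}=\eta_t\chi^j(y_i-f_\nu)\ \text{ for GD},\qquad\alpha_{\nu,\ell}=\frac{\eta_t}{L}\chi^{-j}(y_i-f_\nu)(1\pm m^{-\beta+o(1)})\ \text{ for GGN}.$$

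*Proof.* By (E3), every residual lies in $[\Lambda^{-2}/2,2\Lambda]$ in absolute value. The matrix $\chi^{-2j}J_{\ell,t}J_{\ell,t}^\top$ has entries $\langle u_{\mu,\ell},u_{\nu,\ell}\rangle\langle h_{\mu,\ell-1},h_{\nu,\ell-1}\rangle$, so it is within $m^{-\beta+o(1)}$ of the identity. This gives the formulas. They satisfy (1) because $\chi^{\pm1}\le\Lambda$. $\square$

**Theorem F.2** (Formal version of Theorem 1.1). *In the setting of Section 2.2, use the hard threshold and let $L\ge L^*+3$. Run any admissible rule, or GD or GGN with step sizes as above. There are independent standard Gaussians $\Gamma_{i,t}$, on an enlarged probability space, such that with probability $1-o(1)$,*
$$\max_{i\in[n],\,t\le T}|f_{t,i}-\Gamma_{i,t}|\le m^{-\beta/3},\qquad\max_{\ell,\,t\le T}\|W_\ell(t)-W_\ell(0)\|\le m^{o(1)}.$$
*If $n\ge\log m$, then also $\|f_t-y\|^2=(1+o(1))(n+\|y\|^2)$ for all $t\le T$.*

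*Proof.* Assume $\mathsf H(t-1)$, and take distinct $\mu,\nu$ of time at most $t$. We have $\rho_{\mu\nu,L-1}\le m^{-\beta}$: by (6) if their data points differ, and by Lemma D.2 otherwise. Corollary E.3 then gives the predictions at time $t$, and Lemma C.3 gives $\mathsf H(t)$. This completes the induction. By Lemma F.1, GD and GGN are never modified.

The weights move by at most $4qA$. The last claim follows from Gaussian concentration and a union bound, since $\log T=o(\log m)$. $\square$

For the positive result, define
$$\eta^*:=\Big(\sum_{j=1}^L(\chi^2\kappa)^j\Big)^{-1}\ \text{ for GD},\qquad\eta^*:=L\Big(\sum_{j=1}^L\kappa^j\Big)^{-1}\ \text{ for GGN}.$$
Both values lie between $m^{-o(1)}$ and $m^{o(1)}$.

**Theorem F.3** (Formal version of Theorems 1.2 and 1.3). *In the setting of Section 2.2, let $T=1$ and take one step of GD or GGN with step size $\eta^*$. There is $c_*=c_*(\gamma,\delta)>0$ such that the following hold with probability $1-o(1)$.*

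*(a) For the hard threshold, if $2^L\le c_*\log m/\log\Lambda$, then $\|f_1-y\|\le m^{-\beta2^{-L-1}}=o(1)$.*

*(b) For the soft threshold, $\|f_1-y\|\le m^{-\beta/3}$.*

*Proof.* By (6) and Lemma C.3, $\mathsf H(0)$ holds. Corollary E.3 and Lemma F.1 apply at time $0$. Fix $i$, and put $\mu=(i,0)$, $\nu=(i,1)$ and $\alpha_\ell=\alpha_{\mu,\ell}$. Define
$$Q_\ell:=\langle Z_\ell\omega_{\mu,\ell},\,h_{\nu,\ell}-h_{\mu,\ell}\rangle,\qquad d_\ell:=\|h_{\nu,\ell-1}-h_{\mu,\ell-1}\|+m^{-\beta},$$
with $Q_0:=0$. Then $Q_L=f_\nu-f_\mu$.

**Part 1: Movement of the features.** By Lemma C.2,
$$\|h_{\nu,\ell}-h_{\mu,\ell}\|^2=2-2\psi(\rho_{\mu\nu,\ell-1})\pm k^{-1/2+o(1)}.$$
Let $\mathsf{err}:=\sum_\ell\Lambda^{L-\ell}\sqrt{d_\ell}$.

In the soft case, iterating Lemma A.4(b) gives $d_\ell\le2m^{-\beta}$. Hence $\mathsf{err}\le m^{-\beta/2+o(1)}$.

In the hard case, the same lemma gives $d_{\ell+1}\lesssim\sqrt{d_\ell}$, and $d_1=m^{-\beta}$. Put $\varepsilon:=m^{-\beta2^{-L}}\le\Lambda^{-\beta/c_*}$. The exponents of $\Lambda$ form a geometric series, so
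$$\sqrt{d_\ell}\lesssim m^{-\beta2^{-\ell}}\le\varepsilon^{L-\ell+1}.$$
For small $c_*$, we get $d_\ell\le1/2$ and $\mathsf{err}\lesssim\varepsilon$.

**Part 2: One layer.** Let $c$ be the coefficient of $u_\mu$ in $v_\nu$. By near orthonormality, $c=\langle u_\mu,v_\nu\rangle\pm m^{-\beta+o(1)}$. The first term of (2) vanishes for $\mu$, so we may subtract it from the one for $\nu$. Using $U_\ell^\top u_{\mu,\ell}=\omega_{\mu,\ell-1}$ and $\|N_\ell\|\le\Lambda$, we obtain
$$c=Q_{\ell-1}+\alpha_\ell(1\pm3d_\ell)\pm2\Lambda d_\ell\pm m^{-\beta+o(1)}.$$

We now put $g_\nu=\Xi\theta_\nu+v_\nu$ into the form of Lemma E.2. By Lemma E.1, replacing $v_\nu$ with $cu_\mu$ changes $h_\nu$ by at most $m^{-\beta+o(1)}$ in $\ell_1$. Since $g_\mu=\Xi\theta_\mu$,
$$u_\mu=k^{-1/2}\mathbf 1[\Xi\theta_\mu>\tau_\mu]\,(Z\omega_\mu+w_\mu).$$
Dropping $w_\mu$ affects only the $\lesssim k$ neurons of $S_\mu$. Outside $R$, it shifts them by at most $\epsilon=k^{-1/2}m^{-\beta+o(1)}$. Such a neuron can cross the threshold only if its entry of $\Xi\theta_\nu+ck^{-1/2}Z\omega_\mu$ is within $\epsilon$ of $\tau_\nu$. By (E2), at most $k^{1/2}m^{-\beta+o(1)}$ neurons satisfy this. With (4), the change in $\ell_1$ is again at most $m^{-\beta+o(1)}$.

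Since $\|Z\omega_\mu\|_\infty\le2\Lambda$, the two replacements change $Q_\ell$ by at most $\sqrt{d_\ell}$. The last hypothesis of Lemma E.2 holds for $\ell=1$ because $(\theta_\mu,\tau_\mu)=(\theta_\nu,\tau_\nu)$, and for $\ell\ge2$ by Lemma D.2. Therefore
$$|Q_\ell-\chi\kappa(Q_{\ell-1}+\alpha_\ell)|\lesssim(1+|Q_{\ell-1}|+|\alpha_\ell|)\sqrt{d_\ell}.\tag{8}$$

**Part 3: All layers.** Let $\widehat Q_\ell:=(\chi\kappa)^{L-\ell}Q_\ell$ and $\widehat\alpha_\ell:=(\chi\kappa)^{L-\ell+1}\alpha_\ell$. By Lemma F.1 and the choice of $\eta^*$, the numbers $\widehat\alpha_\ell$ have the same sign, and
$$\sum_\ell\widehat\alpha_\ell=y_i-f_\mu\pm m^{-\beta+o(1)}.$$
In particular, $\sum_\ell|\widehat\alpha_\ell|\le3\Lambda$. Since $1\le\chi\kappa\le\Lambda$, (8) gives
$$|\widehat Q_\ell-\widehat Q_{\ell-1}-\widehat\alpha_\ell|\lesssim\big(\Lambda^{L-\ell}+|\widehat Q_{\ell-1}|+|\widehat\alpha_\ell|\big)\sqrt{d_\ell}.$$
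While $|\widehat Q_{\ell-1}|\le4\Lambda$, the accumulated error is $\lesssim\mathsf{err}$. By Part 1 this is less than $1$, provided $c_*$ is small. So the bound $|\widehat Q_\ell|\le4\Lambda$ persists by induction, and $|f_\nu-y_i|\lesssim\mathsf{err}$.

Since $n\le\Lambda$, we conclude that $\|f_1-y\|\lesssim\mathsf{err}$. In the hard case this gives $\|f_1-y\|\le\sqrt\varepsilon$ for small $c_*$. In the soft case it gives $\|f_1-y\|\le m^{-\beta/3}$. $\square$
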